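\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[square,authoryear]{natbib}

\newcommand{\df}[1]{\textbf{#1}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ob}{\mathcal{O}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{One Swap Suffices for Two-Tier Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ agents is assigned one object in each of $T$ periods. Suppose that every agent sorts the objects into two tiers, in her own way, and has her own ranking of the periods by importance. We prove that some allocation lets any envy be removed by exchanging the two agents' objects in a single period. Such allocations can be drawn from a lottery that is ordinally envy-free and ordinally efficient. For arbitrary additive utilities with at most $L$ types of object per period, $O(L^2\log T)$ exchanges suffice, whatever the number of agents. Efficiency in expected utility is incompatible with any fixed number of exchanges, even with two tiers. The existence proofs use a market in which objects carry deadlines.
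\end{abstract}

\section{Introduction}

A housing office assigns dorm rooms to the same students for a number of terms. Ana looks at the sequence of rooms given to Ben and finds it better than her own. The office would like to reply that the matter comes down to one term: had the two of them traded rooms in that term, she would not envy him. An assignment that always permits this reply is \df{swap envy-free (swapEF)}. The reply mentions only rooms that Ana and Ben actually hold, so it does not depend on how bad it is to live off campus.

\citet{egl} study this problem. With additive utilities, they obtain swapEF when there are at most four terms or when all students have the same preferences. For longer horizons and different tastes they propose a weaker requirement, \df{swap bounded envy (swapBE)}, in which Ben trades with a hypothetical bundle that Ana likes no more than her own. This leaves the question of when the office can do without the hypothetical bundle.

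The difficulty is one of scale. Suppose that Ana and Ben have equally good rooms in the terms that Ana cares about most. A trade in those terms does nothing for her, so she must be treated fairly in the minor terms taken by themselves. Her comparison with a third student may turn on quite different terms, and what is minor for Ana may be major for Ben. It is therefore not enough to bound envy by the value of one room.

Our main result concerns \df{two-tier preferences}. Each student approves of some rooms and not of others, and she ranks the terms by how much it matters to have an approved room. Approvals and rankings may differ arbitrarily across students. The class includes every additive utility that takes at most two values within each term, with no restriction on how those values vary across terms or students. We show that, for any number of students and terms, there is a lottery over assignments with three properties (Propositions~\ref{prop:main} and~\ref{prop:eff}):
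\begin{enumerate}
\item Every realization is swapEF, and envy-free up to one good (EF1).
\item Before the draw, there is no envy in the sense of stochastic dominance.
\item No other lottery is a Pareto improvement in that sense.
\end{enumerate}
A special case is the division of items that come in several copies, where nobody may hold two copies of one item. For additive values, it follows that EF1 ``without commons,'' a notion due to \citet{gafni}, can always be achieved.

The idea is to let the students draft with foresight. Each room is given a deadline. A student has a limited amount of time to spend before each deadline, and she plans all of her picks at once. We find deadlines that clear the market for probability shares, and then round the shares. Because all students face the same deadlines, one nested family of constraints controls envy at every scale, even though the students disagree about which terms are important.

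Deadlines also help beyond two tiers. Suppose that utilities are additive and otherwise arbitrary, and that each term has at most $L$ types of room. Then there is an ex ante envy-free lottery under which any realized envy can be removed by at most $2L^2(1+\log_2T)$ swaps, where $T$ is the number of terms (Proposition~\ref{prop:types}). The bound does not depend on the number of students.

Finally, we show that the ordinal notion of efficiency cannot be replaced by efficiency in expected utility. For every $k$, there is a two-tier problem in which every allocation that is efficient in this stronger sense needs more than $k$ swaps (Proposition~\ref{prop:neg}).

We do not settle whether one swap suffices for all additive utilities. Our existence proofs use a fixed point theorem, and we do not provide a polynomial-time algorithm.

\paragraph{Related Literature.}

The model and the question come from \citet{egl}. SwapEF was introduced by \citet{cn} for repeated matchings. \citet{bbv} and \citet{mancho} study it for bundles of equal size, where any two objects may be exchanged and a draft suffices under additive utilities. \citet{cdds} show that it can fail in that setting for general valuations. With one object per period, EF1 follows from \citet{bb}, who build on the envy-cycle procedure of \citet{lipton}. The TTC+SD mechanism of \citet{egl} is of the same kind, and we show that it can violate swapEF even with two tiers. \citet{shoshan} and \citet{im} study efficiency under such category constraints.

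\citet{gafni} proposed that items held by both agents be disregarded when envy is measured. We know of no published proof that their version of EF1 is attainable for all additive values and all numbers of copies. With single copies, it reduces to EF1 for goods, and EF1 for mixtures of goods and chores was obtained by \citet{aciw}.

Our market extends the probabilistic serial rule of \citet{bm01}, with deadlines in the role of the times at which objects run out. Two-tier preferences in a single period are those of \citet{bm04}, and clearing a market for probability shares by a fixed point goes back to \citet{hz}. For unconstrained goods, \citet{afsv} round the probabilistic serial outcome to get envy-freeness ex ante and EF1 ex post. We follow their plan, using the rounding theorem of \citet{bckm}, and we claim no priority for the single-copy case of our results. The new ingredient is the deadline market, which replaces myopic eating. The rounding in Proposition~\ref{prop:types} combines the linear-algebra method of \citet{bf} with the block decomposition of \citet{bohus}.

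\section{Setup}

There is a set $\N=\{1,\dots,n\}$ of agents and a set $[T]=\{1,\dots,T\}$ of periods. Period $t$ has a set $O_t$ of $n$ objects. These sets are disjoint, and their union is $\Ob$. A \df{bundle} is a tuple $B=(B_1,\dots,B_T)\in\prod_tO_t$. An \df{allocation} $\mu$ consists of a bijection $\mu_t:\N\to O_t$ for every $t$, and $\mu(i)$ is the bundle of agent $i$. Thus every agent is housed in every period. A \df{lottery} is a probability distribution over allocations. For a vector $y$ and a set $P$ of indices, write $y(P)=\sum_{t\in P}y_t$.

\paragraph{Properties of preferences.}

Let agent $i$ have a set $A_i\subseteq\Ob$ of \df{approved} objects and a strict ranking $\rhd_i$ of the periods. A \df{top set} of $i$ consists of her $r$ highest-ranked periods, for some $r$. A vector $y\in\mathbf R^T$ \df{dominates} $y'$ for $i$ if $y(P)\ge y'(P)$ for each of her top sets $P$. We apply this term to sets of periods through their indicator vectors. Let
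\[
S_i(B)=\{t: B_t\in A_i\}.
\]

\begin{definition}
A preference $\succeq_i$ over bundles is \df{two-tier} if there are $A_i$ and $\rhd_i$ such that $B\succeq_iB'$ whenever $S_i(B)$ dominates $S_i(B')$ for $i$.
\end{definition}

A preference is \df{additive} if it is represented by $u_i(B)=\sum_tu_i(B_t)$. Suppose that $u_i$ takes at most two values on each $O_t$. Then, up to a constant, $u_i(B)=\sum_{t\in S_i(B)}w_{it}$ for some $A_i$ and some stakes $w_{it}\ge0$. Rank the periods by their stakes. The vector $w_i$ is then a nonnegative combination of indicators of top sets, so the preference is two-tier. Two-tier preferences need not be additive. For each two-tier agent we fix a pair $(A_i,\rhd_i)$, chosen as just described in the two-valued additive case.

\paragraph{Fairness.}

Agent $i$ \df{envies} $j$ if $\mu(j)\succ_i\mu(i)$. An allocation is \df{swapEF} if, whenever this happens, there is a period $t$ with $(\mu_t(j),\mu_{-t}(i))\succeq_i(\mu_t(i),\mu_{-t}(j))$. We shall obtain a little more.

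\begin{definition}
An allocation is \df{strongly swapEF} if, whenever $i$ envies $j$, there is a period $t$ such that
\[
(\mu_t(j),\mu_{-t}(i))\ \succeq_i\ \mu(i)\ \succeq_i\ (\mu_t(i),\mu_{-t}(j)).
\]
\end{definition}

Here the change in $j$'s bundle removes the envy by itself. A strongly swapEF allocation is swapEF, and hence has swapBE, with $\mu(i)$ as the reference bundle. It is also EF1 for any outside option that is no better than the objects: replacing $\mu_t(j)$ by the outside option removes the envy too.

More generally, \df{$k$ swaps suffice} at $\mu$ if, for all $i$ and $j$, agent $i$ does not envy $j$ after the two exchange their objects in some set of at most $k$ periods. For additive utilities and a given pair $i,j$, put
\[
D_t=u_i(\mu_t(j))-u_i(\mu_t(i)),\qquad D_t^+=\max\{D_t,0\}.
\]
The envy of $i$ is $\sum_tD_t$, and a swap in period $t$ lowers it by $2D_t$. So $k$ swaps remove it if
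\begin{equation}\label{eq:half}
\sum_{t\in[T]}D_t\le\sum_{t\in R}D_t^+\quad\text{for some $R\subseteq[T]$ with $|R|\le2k$.}
\end{equation}
Indeed, one can swap in the $k$ periods of $R$ with the largest positive $D_t$, or in all periods of $R$ with positive $D_t$ if there are fewer.

Given a lottery, let $y^{ij}_t$ be the probability that $\mu_t(j)\in A_i$. The lottery is \df{ordinally envy-free} if $y^{ii}$ dominates $y^{ij}$ for $i$, for all $i$ and $j$. For two-valued additive utilities, this implies that it is \df{ex ante envy-free}: $\mathbf E\,u_i(\mu(i))\ge\mathbf E\,u_i(\mu(j))$ for all $i$ and $j$.

\section{Fair allocation mechanisms}

\subsection{Two sequential mechanisms that are not swapEF}

The TTC+SD mechanism allocates one period at a time. Before each period, the agents trade the bundles built so far along top trading cycles. They then pick in an order that puts each agent ahead of those she envies. The trades can destroy swapEF.

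\begin{example}
There are three agents and six periods. The table shows how many good rooms each period has and what they are worth. All other rooms are worth zero.
\[
\begin{array}{c|c|ccc}
\text{period}&\text{good rooms}&\text{Ana}&\text{Ben}&\text{Cleo}\\\hline
1,2,3&2&1&0&1\\
4&2&10&10&10\\
5&1&1&20&0\\
6&0&-&-&-
\end{array}
\]
Ana and Cleo may take the good rooms in the first three periods, which creates no envy. Ben and Cleo may then take those of period 4. Ana now envies both, so she takes the good room of period 5. Before period 6, she and Ben trade bundles. In the end she values her own bundle at 10 and Cleo's at 13. The best swap changes these values to 11 and 12.
\end{example}

One might instead let each agent choose the period in which to use her next pick. This fails when agents are myopic.

\begin{example}\label{ex:myopic}
There are $r$ easy periods with two good rooms each, and $r$ hard periods with one. A good room is worth 2 to Ana in an easy period and 1 in a hard one. Ben has the reverse values, and Cleo is indifferent and takes what is left. In a myopic draft, Ana spends her first $r$ picks on the easy periods, while Ben takes all the good rooms of the hard ones. He then collects the remaining good rooms. Ana's envy is $r$, and a swap lowers it by at most 2.
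\end{example}

Ana used her early picks on rooms that would still have been there later. Deadlines tell her which rooms can wait.

\subsection{A deadline market}

Time runs over $[0,1]$. The \df{clock} of agent $i$ is a continuous nondecreasing function $\varphi_i:[0,1]\to[0,T]$ with $\varphi_i(0)=0$ and $\varphi_i(1)=T$. It gives the total probability that she may acquire by each time. We use two kinds of clocks.
\begin{itemize}
\item \df{Equal clocks}: $\varphi_i(\tau)=T\tau$ for every $i$.
\item \df{Draft clocks}: Fix a priority order of the agents. Cut $[0,1]$ into $nT$ equal intervals and deal them out cyclically in that order. The clock $\varphi_i$ rises linearly by one across each interval of $i$, and is constant elsewhere.
\end{itemize}

Give each object $o$ a \df{deadline} $d_o\in[0,1]$. Define
\[
d_{it}=\max\{d_o:o\in A_i\cap O_t\},\qquad e_{it}=\varphi_i(d_{it}),\qquad E_i(z)=\{t:e_{it}\le z\},
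\]
with $d_{it}=0$ if $i$ approves of nothing in period $t$. So $d_{it}$ is her last chance at an approved object of period $t$, and $e_{it}$ is the reading of her clock at that time.

A \df{plan} $y_i\in[0,1]^T$ gives her probability of an approved object in each period. It is \df{feasible} if
\begin{equation}\label{eq:feas}
y_i(E_i(z))\le z\qquad\text{for all }z\ge0.
\end{equation}
It is enough to check the values $z=e_{it}$. Her \df{greedy plan} starts from zero and visits the periods from the highest-ranked to the lowest. At period $t$, it raises $y_{it}$ until either $y_{it}=1$ or a constraint with $z\ge e_{it}$ binds.

\begin{lemma}\label{lem:greedy}
The greedy plan $y_i$ has the following properties.
\begin{enumerate}
\item\label{it:cut} For every top set $P$ there is $z\in[0,T]$ such that $y_i(E_i(z)\cap P)=z$, $y_{it}=0$ for $t\in E_i(z)\setminus P$, and $y_{it}=1$ for $t\in P\setminus E_i(z)$.
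\item\label{it:cont} It is a continuous function of the deadlines.
\item\label{it:ends} If $d_{it}=0$ then $y_{it}=0$. If $d_{it}=1$ then $y_{it}=1$.
\item\label{it:order} If $t\rhd_is$, $y_{it}<1$ and $y_{is}>0$, then $d_{it}<d_{is}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(Statement~\ref{it:cut}.)} The equation $y_i(E_i(z)\cap P)=z$ holds at $z=0$. It has finitely many solutions, all at most $T$. Let $z$ be the largest. By \eqref{eq:feas}, $y_i$ vanishes on $E_i(z)\setminus P$. Suppose that $t\in P$ and $y_{it}<1$. Then a constraint $z'\ge e_{it}$ was binding when $t$ was processed. Only periods in $P$ had been raised by then, so $z'$ solves the equation. Hence $e_{it}\le z'\le z$.

\textbf{(Statement~\ref{it:cont}.)} For every top set $P$,
\[
y_i(P)=\min_{Q\subseteq P}\Big(\max_{t\in Q}e_{it}+|P\setminus Q|\Big),
\]
where an empty maximum is zero. Feasibility gives the inequality $\le$, and the choice $Q=P\cap E_i(z)$ from Statement~\ref{it:cut} gives the reverse. The right side is continuous in the deadlines, and the sums over top sets determine $y_i$ linearly.

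\textbf{(Statement~\ref{it:ends}.)} The first part is \eqref{eq:feas} at $z=0$. If $y_{it}<1$, then a constraint $z\ge e_{it}$ binds although $y_i([T])<T$. So $e_{it}<T$, and therefore $d_{it}<1$.

\textbf{(Statement~\ref{it:order}.)} Apply Statement~\ref{it:cut} to the top set that ends at $t$. It gives $e_{it}\le z<e_{is}$, and the clock is nondecreasing.
\end{proof}

A \df{demand} of $i$ at deadlines $d$ is a vector $x_i\in[0,1]^{\Ob}$ that carries out her greedy plan using her latest approved objects. That is, $x_i(O_t)=y_{it}$ for every $t$, and $x_{io}>0$ for $o\in O_t$ only if $o\in A_i$ and $d_o=d_{it}$.

\begin{definition}
A \df{deadline equilibrium} consists of deadlines $d$ and demands $(x_i)$ at $d$ such that $\sum_ix_{io}\le1$ for every object $o$, with equality if $d_o<1$.
\end{definition}

\begin{lemma}\label{lem:eq}
A deadline equilibrium exists for any clocks, approved sets and rankings.
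\end{lemma}

\begin{proof}
By Lemma~\ref{lem:greedy}, the set of demands of each agent is nonempty and convex, and it has a closed graph as a correspondence of $d$. Map a pair $(d,x)\in[0,1]^{\Ob}\times[0,1]^{\N\times\Ob}$ to the set of pairs $(d',x')$ in which each $x'_i$ is a demand at $d$, and each $d'_o$ maximizes $d'_o(1-\sum_ix_{io})$ over $[0,1]$. Kakutani's theorem gives a fixed point $(d,x)$.

Suppose that $\sum_ix_{io}>1$ for some $o\in O_t$. Then $d_o=0$. An agent with $x_{io}>0$ has $d_{it}=0$ and hence $y_{it}=0$, a contradiction. If instead $\sum_ix_{io}<1$, then $d_o=1$.
\end{proof}

We next turn an equilibrium into a lottery. A family of sets is \df{laminar} if any two of its members are nested or disjoint. We use Theorem~1 of \citet{bckm}:

\begin{quote}
Let $\mathcal F$ be the union of two laminar families of subsets of a finite set $I$, and let $x\in\mathbf R^I$. There is a random integer vector $X$ with mean $x$ such that, in every realization, $\lfloor x(F)\rfloor\le X(F)\le\lceil x(F)\rceil$ for all $F\in\mathcal F$.
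\end{quote}

Take $I=\N\times\Ob$ and the equilibrium $x$. The first family consists of the sets $\N\times\{o\}$. The second consists of the singletons, the sets $\{i\}\times O_t$, and the sets $\{i\}\times\bigcup_{t\in E_i(z)}O_t$ for $z\ge0$. Both are laminar.

Say that $i$ \df{claims} $o$ if $X_{io}=1$. Each object is claimed at most once, and each agent claims at most one object per period. In each period, match the unclaimed objects arbitrarily to the agents without a claim. We call the resulting random allocation a \df{deadline lottery}. It has three properties.
\begin{itemize}
\item[(R1)] Every object with $d_o<1$ is claimed. If $i$ claims $o\in O_t$, then $o\in A_i$ and $d_o=d_{it}$.
\item[(R2)] $S_i(\mu(i))$ is exactly the set of periods in which $i$ has a claim. It contains $t$ with probability $y_{it}$.
\item[(R3)] The number of claims of $i$ in $E_i(z)$ is $y_i(E_i(z))$, rounded up or down.
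\end{itemize}
Only (R2) needs a comment. If $i$ approves of an unclaimed object in period $t$, then $d_{it}=1$ by (R1). So $y_{it}=1$, and she has a claim in that period.

\subsection{Two-tier preferences}

\begin{proposition}\label{prop:main}
Suppose that every agent has a two-tier preference.
\begin{enumerate}
\item\label{it:equal} With equal clocks, every deadline lottery is ordinally envy-free, and each of its realizations is strongly swapEF.
\item\label{it:draft} With draft clocks, each realization of a deadline lottery is strongly swapEF, and no agent envies an agent who comes later in the priority order.
\end{enumerate}
In particular, a swapEF allocation exists for all $n$ and $T$.
\end{proposition}

\begin{proof}
Fix two agents $i\ne j$, and let $G=S_i(\mu(i))$ and $H=S_i(\mu(j))$. Both sets are defined by the approvals of $i$.

\begin{claim}\label{cl:count}
For every top set $P$ of $i$, there are a time $\tau$ and an integer $c$ such that, in every realization,
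\[
|G\cap P|\ge c+\lfloor\varphi_i(\tau)\rfloor\qquad\text{and}\qquad|H\cap P|\le c+\lceil\varphi_j(\tau)\rceil.
\]
Moreover, $\mathbf E|G\cap P|=c+\varphi_i(\tau)$ and $\mathbf E|H\cap P|\le c+\varphi_j(\tau)$.
\end{claim}

To prove the claim, take $z$ from Lemma~\ref{lem:greedy}(\ref{it:cut}). Let $c=|P\setminus E_i(z)|$, and let $\tau$ be the latest time at which $\varphi_i(\tau)=z$. By (R2), $G$ contains $P\setminus E_i(z)$ and misses $E_i(z)\setminus P$. So $|G\cap P|$ is $c$ plus the number of claims of $i$ in $E_i(z)$. By (R3), the latter is at least $\lfloor z\rfloor$, and its mean is $z$.

Now let $t\in H\cap E_i(z)$. Agent $i$ approves of $\mu_t(j)$, so the deadline of this object is at most $d_{it}$. Also $d_{it}\le\tau$, because $\varphi_i(d_{it})\le z$. Hence $|H\cap P|\le c+W$, where $W$ is the number of objects in $\mu(j)$ with deadline at most $\tau$.

If $\tau=1$, then $W=T=\varphi_j(\tau)$. If $\tau<1$, then by (R1) these objects are claims of $j$ in periods that belong to $E_j(\varphi_j(\tau))$. By (R3) and the feasibility of $j$'s plan, $W\le\lceil\varphi_j(\tau)\rceil$ and $\mathbf EW\le\varphi_j(\tau)$. This proves the claim.

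\begin{claim}\label{cl:swap}
Suppose that $|H\cap P|\le|G\cap P|+1$ for every top set $P$ of $i$. Then the pair $i,j$ satisfies the condition for strong swapEF.
\end{claim}

If $H\subseteq G$, then $i$ does not envy $j$. Otherwise, let $t$ be her highest-ranked period in $H\setminus G$. If a top set $P$ contains $t$, then $|(H\setminus\{t\})\cap P|\le|G\cap P|$ by hypothesis. If it does not, then $H\cap P\subseteq G\cap P$ by the choice of $t$. So $G$ dominates $H\setminus\{t\}$. Clearly $G\cup\{t\}$ dominates $G$. The claim follows because
\[
S_i(\mu_t(j),\mu_{-t}(i))=G\cup\{t\}\qquad\text{and}\qquad S_i(\mu_t(i),\mu_{-t}(j))=H\setminus\{t\}.
\]

\textbf{(Statement~\ref{it:equal}.)} Here $\varphi_i=\varphi_j$. The first part of Claim~\ref{cl:count} gives the hypothesis of Claim~\ref{cl:swap}, and the second part gives ordinal envy-freeness.

\textbf{(Statement~\ref{it:draft}.)} Here $\lceil\varphi_j(\tau)\rceil$ counts the intervals of $j$ that begin strictly before $\tau$, and $\lfloor\varphi_i(\tau)\rfloor$ counts the intervals of $i$ that end by $\tau$. When the $r$-th interval of $j$ begins, at least $r-1$ intervals of $i$ have ended. So Claim~\ref{cl:swap} applies. If $i$ precedes $j$, then $r$ of her intervals have ended. In that case $G$ dominates $H$, and there is no envy.
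\end{proof}

\begin{remark}
The lottery depends only on the approved sets and the rankings, so no cardinal information is needed. Suppose, for instance, that all agents rank the periods chronologically. The top sets are then the initial segments of the horizon. Each realization is therefore strongly swapEF when truncated at any date, and for any nonincreasing stakes.
\end{remark}

Statement~\ref{it:draft} says that any number of two-tier periods can be made to behave like a single round of serial dictatorship. This allows us to add periods in which utilities are unrestricted.

\begin{corollary}
Suppose that utilities are additive and that, outside a common set of $m$ periods, each $u_i$ takes at most two values on each $O_t$. Then there is an allocation at which $\lceil(m+1)/4\rceil$ swaps suffice. For $m\le3$ it is swapEF.
\end{corollary}

\begin{proof}
Form $m+1$ blocks: one for each exceptional period, and one for all the other periods. Use a fixed priority order and its reverse in alternate blocks. Allocate each exceptional period by serial dictatorship, and the remaining block by Proposition~\ref{prop:main}(\ref{it:draft}). A block in which $i$ precedes $j$ contributes at most zero to her envy. Any other block contributes at most $D_t^+$ for one of its periods $t$, and there are at most $\lceil(m+1)/2\rceil$ such blocks. Now apply \eqref{eq:half}.
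\end{proof}

Our second application has no time dimension. Each item $g$ comes in $n_g\le n$ identical copies. All copies must be allocated, and nobody may receive two copies of an item. Agent $i$ has an additive valuation $v_i$, and $v_i(g)$ may have either sign.

\begin{corollary}
There is such an allocation $(M_1,\dots,M_n)$ in which, whenever $i$ envies $j$, one of the following holds:
\begin{itemize}
\item $v_i(M_i)\ge v_i(M_j\setminus\{g\})$ for some $g\in M_j\setminus M_i$;
\item $v_i(M_i\setminus\{g\})\ge v_i(M_j)$ for some $g\in M_i\setminus M_j$.
\end{itemize}
When all values are nonnegative, the first alternative holds, so the allocation is EF1 without commons. Moreover, some lottery over these allocations is ex ante envy-free.
\end{corollary}

\begin{proof}
Create one period for each item $g$, containing its $n_g$ copies and $n-n_g$ objects of value zero. Utilities take at most two values in each period, so Proposition~\ref{prop:main}(\ref{it:equal}) applies. In the period that witnesses strong swapEF, exactly one of $i$ and $j$ holds a copy. The two possibilities give the two alternatives, and the second requires $v_i(g)<0$.
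\end{proof}

\subsection{Additive utilities with few types of object}

We now drop the restriction to two tiers. Say that a problem has at most $L$ \df{types} if each $O_t$ can be partitioned into at most $L$ classes, within each of which every agent is indifferent. Agents may rank and value the types in any way, and the types may change from period to period.

\begin{proposition}\label{prop:types}
Suppose that utilities are additive and that there are at most $L\ge2$ types. Then there is an ex ante envy-free lottery such that, at each realization,
\[
K=2L^2\,(1+\lfloor\log_2T\rfloor)
\]
swaps suffice.
\end{proposition}

We attach deadlines to the steps between types, in place of the objects themselves. Auxiliary prices order the types in each period, and a larger price step gets an earlier deadline. We use equal clocks and express deadlines directly as clock readings.

\begin{proof}
Let $\mathcal C_t$ be the set of types in period $t$, and let $n_c$ be the number of objects of type $c$.

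\textbf{(The market.)} A \df{toll} is a nonempty proper subset $Q$ of some $\mathcal C_t$. A bundle \df{pays} $Q$ if it contains an object whose type is in $Q$. Let $M$ be the number of tolls. Given prices $p_c\in[0,L]$, define the gap and the deadline of a toll $Q\subset\mathcal C_t$ by
\[
g_Q=\Big(\min_{c\in Q}p_c-\max_{c\in\mathcal C_t\setminus Q}p_c\Big)^+,\qquad e_Q=M(1-g_Q)^+.
\]
A plan $x_i$ now specifies a probability distribution on each $\mathcal C_t$. It is feasible if
\begin{equation}\label{eq:toll}
\sum_{Q\in\mathcal Q}x_i(Q)\le\max_{Q\in\mathcal Q}e_Q\qquad\text{for every nonempty set $\mathcal Q$ of tolls.}
\end{equation}

Call $Q$ \df{active} if $g_Q>0$. The active tolls of a period are the proper upper level sets of its prices. They are nested, and there are at most $L-1$ of them. A constraint in \eqref{eq:toll} that involves an inactive toll has right side $M$ and holds automatically. List all active tolls as $Q_1,Q_2,\dots$ in nondecreasing order of deadline. Then \eqref{eq:toll} is equivalent to
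\begin{equation}\label{eq:prefix}
\sum_{h\le\ell}x_i(Q_h)\le e_{Q_\ell}\qquad\text{for every }\ell.
\end{equation}

\begin{claim}
There are prices, and feasible plans that maximize the agents' expected utilities, such that $\sum_ix_{ic}=n_c$ for every type $c$.
\end{claim}

Choosing a cheapest type in every period is feasible. The system \eqref{eq:toll} has a fixed matrix and a right side that is continuous in $p$. The feasible set is therefore a continuous correspondence of $p$, by the error bound of \citet{hoffman}. By the maximum theorem, the set of optimal plans has a closed graph, and it is nonempty and convex. Let an auctioneer choose $p_c\in[0,L]$ to maximize $p_c(\sum_ix_{ic}-n_c)$, and take a fixed point as in Lemma~\ref{lem:eq}.

Total demand in each period is $n$. If a period fails to clear, it therefore has an overdemanded type, with price $L$, and an underdemanded type, with price $0$. The gaps of its active tolls sum to $L$, so one of them is at least $1$. That toll has deadline $0$ and contains the overdemanded type. The demand for this type is then zero, a contradiction.

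\textbf{(Rounding.)} Fix these prices and plans.

\begin{claim}\label{cl:round}
There is a lottery in which $i$ receives type $c$ with probability $x_{ic}$, and which has the following property. In every realization, for all $i$ and $\ell$, the number of tolls among $Q_1,\dots,Q_\ell$ paid by $\mu(i)$ is within $K$ of $\sum_{h\le\ell}x_i(Q_h)$.
\end{claim}

Start with $\xi=x$. We modify $\xi$ in steps, keeping $\xi_i(\mathcal C_t)=1$ and $\sum_i\xi_{ic}=n_c$, and never changing an entry that equals $0$ or $1$. Call a pair $(i,t)$ \df{open} if $\xi_i$ has a fractional entry in $\mathcal C_t$, and let $f_i$ be the number of open pairs of $i$. A \df{phase} of $i$ is a maximal run of steps during which $f_i\ge1$ and $\lfloor\log_2f_i\rfloor$ is constant. She has at most $1+\lfloor\log_2T\rfloor$ phases.

At the start of a phase, list the active tolls of her open periods in the order fixed above. Cut the list into consecutive blocks of $2L^2$ tolls, possibly followed by a shorter remainder. During the phase, we hold constant the sum of $\xi_i(Q)$ over each full block. The initial value of $f_i$ in a phase is less than twice its current value. So the number of these constraints is always less than $2f_i(L-1)/(2L^2)$, which is less than $f_i/L$.

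Consider a period with $f\ge1$ open pairs. Its fractional entries are the edges of a bipartite graph between these pairs and at most $L$ types. Row and column sums are integers, so every vertex incident to an edge has degree at least two. The changes to these entries that preserve all row and column sums form a space whose dimension is the number of edges, minus the number of vertices, plus the number of components. This is at least $1$, because the graph has a cycle, and it is at least $2f-(f+L)+1$. Hence it is at least
\[
\max\{1,\,f-L+1\}\ge f/L.
\]
Over all periods, the dimension is at least $\sum_if_i/L$. While some pair is open, this exceeds the number of block constraints.

So some nonzero direction preserves every constraint. Move along it or its negative until another entry reaches $0$ or $1$, choosing between the two moves so that the expected change is zero. After finitely many steps, $\xi$ is integral and has mean $x$. It describes an allocation, once the objects of each type are handed out arbitrarily.

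During a phase of $i$, the value $\xi_i(Q_h)$ can change only if $Q_h$ is on her list. The tolls $Q_1,\dots,Q_\ell$ meet the list in some full blocks and fewer than $2L^2$ further tolls. As each $\xi_i(Q)$ stays in $[0,1]$, the sum $\sum_{h\le\ell}\xi_i(Q_h)$ changes by at most $2L^2$ in the phase. This proves the claim.

\textbf{(Envy.)} All agents have the same feasible set, and each has an optimal plan. So the lottery is ex ante envy-free.

Fix $i$, $j$ and a realization. Apply linear programming duality to the problem of $i$, with constraints \eqref{eq:prefix}. There are multipliers $\alpha_\ell\ge0$, positive only on constraints that bind at $x_i$, such that each type $c\in\mathcal C_t$ with $x_{ic}>0$ maximizes
\begin{equation}\label{eq:lagr}
u_i(c)-\sum_\ell\alpha_\ell\,|\{h\le\ell:c\in Q_h\}|
\end{equation}
over $\mathcal C_t$. Every type that she receives has $x_{ic}>0$.

Let $\delta_{t\ell}$ be the number of period-$t$ tolls among $Q_1,\dots,Q_\ell$ paid by $\mu(j)$, minus the number paid by $\mu(i)$. By \eqref{eq:lagr}, $D_t\le\sum_\ell\alpha_\ell\delta_{t\ell}$. If $\alpha_\ell>0$, then constraint $\ell$ binds at $x_i$ and holds at $x_j$. Claim~\ref{cl:round} then gives $\sum_t\delta_{t\ell}\le2K$.

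Call an active toll \df{extra} if $\mu(j)$ pays it and $\mu(i)$ does not. Let $R$ be the set of periods of the first $2K$ extra tolls, or of all extra tolls if there are fewer. The active tolls of a period are nested. Thus, in a period $t\in R$, every active toll paid by $\mu(i)$ is paid by $\mu(j)$, and $\delta_{t\ell}$ counts the extra tolls of that period among $Q_1,\dots,Q_\ell$.

Take $\ell$ with $\alpha_\ell>0$. If $Q_1,\dots,Q_\ell$ include at least $2K$ extra tolls, then $\sum_{t\in R}\delta_{t\ell}\ge2K$. If they include fewer, then all of those lie in periods of $R$, so $\delta_{t\ell}\le0$ for $t\notin R$. In both cases $\sum_{t\notin R}\delta_{t\ell}\le0$. Therefore
\[
\sum_{t\notin R}D_t\le\sum_\ell\alpha_\ell\sum_{t\notin R}\delta_{t\ell}\le0.
\]
Since $|R|\le2K$, condition \eqref{eq:half} holds with $k=K$.
\end{proof}

\section{Efficiency}

We return to two-tier preferences.

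\subsection{Ordinal efficiency}

A lottery gives each agent $i$ a vector $y_i$, where $y_{it}$ is the probability that her period-$t$ object is approved. The lottery is \df{ordinally efficient} if no lottery yields a different profile $(y'_i)$ in which $y'_i$ dominates $y_i$ for every agent $i$.

\begin{proposition}\label{prop:eff}
With two-tier preferences, every deadline lottery is ordinally efficient, for any clocks. So is each of its realizations.
\end{proposition}

\begin{proof}
By (R2), the lottery gives each agent her greedy plan $y_i$. Put $\pi_{it}=1-d_{it}\ge0$. If $i$ approves of $o\in O_t$, then $\pi_{it}\le1-d_o$. So the profile $(y'_i)$ of any lottery satisfies
\begin{equation}\label{eq:cost}
\sum_{i,t}\pi_{it}y'_{it}\ \le\ \sum_o(1-d_o)\ =\ \sum_o(1-d_o)\sum_ix_{io}\ =\ \sum_{i,t}\pi_{it}y_{it}.
\end{equation}
The equalities follow from the definitions of equilibrium and demand.

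Suppose that $y'_i$ dominates $y_i$ and differs from it. Going down her ranking, we can match every decrease from $y_i$ to $y'_i$ with an equal amount of increase in higher-ranked periods. If an increase in $t$ is matched with a decrease in $s$, then $t\rhd_is$, $y_{it}<1$ and $y_{is}>0$. Lemma~\ref{lem:greedy}(\ref{it:order}) gives $\pi_{it}>\pi_{is}$. If an increase in $t$ is left unmatched, then $y_{it}<1$, and Lemma~\ref{lem:greedy}(\ref{it:ends}) gives $\pi_{it}>0$. Hence $\sum_t\pi_{it}y'_{it}>\sum_t\pi_{it}y_{it}$. An ordinal improvement would therefore contradict \eqref{eq:cost}.

Finally, an improvement on one realization could be substituted for it, and would improve on the lottery.
\end{proof}

\begin{remark}
Suppose that the stakes are common: $u_i(B)=\sum_{t\in S_i(B)}b_t$ with $b_t>0$. This covers 0--1 utilities, with or without a common discount factor. Then every realization maximizes the sum of utilities. Otherwise, some period would fail to have a maximum matching of agents to approved objects. An augmenting path would then help one agent and hurt nobody.
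\end{remark}

\subsection{Social welfare maximization}

With additive utilities, a lottery is \df{ex ante efficient} if no lottery Pareto dominates it in expected utility. The set of attainable expected utility vectors is a polytope. So each realization of such a lottery maximizes $\sum_i\lambda_iu_i$ for some strictly positive weights $\lambda$. When the stakes differ across agents, every choice of weights can lead to envy that survives many swaps.

\begin{proposition}\label{prop:neg}
For every $k\ge1$, there is a problem with additive two-tier preferences and a common approved set in which $k$ swaps do not suffice at any realization of any ex ante efficient lottery.
\end{proposition}

\begin{proof}
Let $m=4k+4$, and let $n>2^m$ be even. There are $m$ \emph{major} periods. Each has $n/2$ good objects, worth $1$ to everybody. For each $r=1,\dots,n-1$, there are also $2k+1$ \emph{minor} periods with $r$ good objects, each worth $i\varepsilon$ to agent $i$. All other objects are worth zero. Choose $\varepsilon>0$ so small that the minor periods together are worth less than $1$ to any agent.

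Let $\mu$ maximize $\sum_i\lambda_iu_i$ for strictly positive weights. In each period, the good objects go to agents with the highest weighted values.

Suppose first that the weights are not all equal, and let $J$ be the set of agents with the largest weight. If $|J|\le n/2$, then a member of $J$ has all $m$ major goods, while some agent has at most the average number, $m/2$. If $|J|>n/2$, then an agent outside $J$ has none, while some agent has at least $m/2$. In both cases, someone's envy exceeds $m/2-1=2k+1$. A swap lowers it by at most $2$.

Suppose now that the weights are equal. In a minor period with $r$ good objects, these go to the $r$ agents with the largest indices. Since $n>2^m$, two agents $i<j$ have good objects in exactly the same major periods. Agent $j$ has a good object in every minor period in which $i$ has one, and in at least $2k+1$ more. So the envy of $i$ is at least $(2k+1)i\varepsilon$. A swap lowers it by at most $2i\varepsilon$.
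\end{proof}

\end{document}
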